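# Efficiently Computing and Sketching the Matching Metrics on Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matching split and matching cluster distances refine the Robinson-Foulds (RF) metric by pairing the edges of two trees and charging each pair for the taxa on which it disagrees. Existing algorithms for them start from a matrix of quadratic size. We show that both distances can be computed exactly, for trees of any degree on the same $n$ taxa, in deterministic time $n^{1+o(1)}$. We also embed them into $\ell_1$, with distortion 3 for clusters and 4 for splits. For fixed $\varepsilon>0$, each of $m$ trees can therefore be reduced to $O(\log m)$ numbers from which, with high probability, every pairwise distance is recovered within a factor of $3+\varepsilon$ or $4+\varepsilon$, respectively. Some constant loss is unavoidable: any factor below $3/2$ requires sketches of $\Omega(\sqrt{n/\log n})$ bits, even for binary trees. After near-linear expected preprocessing time per tree, an exact distance $D$ can be found in expected time $(1+\min\{D,n\})\,n^{o(1)}$. Finally, for fixed $\varepsilon$, we obtain $(1+\varepsilon)$ approximations in almost-linear time for the clustering information distance and for unconstrained matchings with Jaccard costs.

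## 1 Introduction

Comparing many large trees requires a distance that is both informative and cheap. The RF metric [Robinson and Foulds (1981)] is cheap in two senses. A single distance takes linear time [Day (1985)]. In addition, RF is a norm of a difference of vectors, so $m$ trees can be compressed to $O(\log m)$ numbers each and then compared approximately in time independent of their size [Pattengale et al. (2007)]. It is less satisfactory as a source of information, since it gives no credit to two edges that nearly agree. Moving one taxon from one end of a caterpillar to the other produces the largest possible distance.

The usual remedy is to match the edges of one tree with those of the other at minimum total cost. Charging a pair for its misplaced taxa gives the *matching split distance* on unrooted trees [Bogdanowicz and Giaro (2012), Lin et al. (2012)] and the *matching cluster distance* on rooted trees [Bogdanowicz and Giaro (2013)]. Other costs are based on the Jaccard index [Nye et al. (2006), Böcker et al. (2013)] or on mutual information [Smith (2020)].

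So far, this remedy has sacrificed both computational advantages of RF. The published algorithms for the two matching distances take $O(n^{2.5}\log n)$ time. Modern flow algorithms [L. Chen et al. (2022), van den Brand et al. (2023)] reduce this to $n^{2+o(1)}$, essentially the size of the cost matrix. As for compression, a matching distance is an earth mover distance over a Hamming cube or its quotient by complementation. For arbitrary point sets in the cube, no embedding into $\ell_1$ has constant distortion [Khot and Naor (2006)], and the standard small sketches lose at least a logarithmic factor [Andoni et al. (2008), X. Chen et al. (2022)]. We know of no earlier subquadratic exact algorithm or constant-distortion embedding for either tree distance. The closest fast algorithm is that of [Truszkowski et al. (2019)]. It finds the nearest counterpart of every edge in near-linear time, but the counterparts need not be distinct.

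In this paper we recover both advantages, using two separate ideas. First, if clusters are grouped by their earliest taxon in a random order, then each group is a chain, and matching two chains amounts to computing an $\ell_1$ norm. Second, the whole matrix of cluster intersections can be represented by the paths of a network of near-linear size, so the matrix never has to be written down.

Section 2 defines the distances. Section 3 gives the embedding and the resulting sketches. Section 4 constructs the network and derives the exact algorithms and the approximation scheme for other costs. Section 5 proves that, unlike RF, the matching distances have no small sketches of arbitrarily high accuracy.

## 2 Terminology and Definitions

All trees have the same set $S$ of $n$ taxa as their leaves. Internal vertices have at least two children in a rooted tree and degree at least three in an unrooted tree. Logarithms are in base 2.

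A *cluster* of a rooted tree $T$ is the set of taxa below a vertex. We write $B(T)$ for the family of clusters $A$ with $1<|A|<n$. This family is *laminar*: any two members are nested or disjoint. A family in which any two members are nested is a *chain*.

An edge of an unrooted tree $T$ induces a *split* of $S$, which is nontrivial if both sides have at least two taxa. For a taxon $\rho$, let $B_\rho(T)$ contain, for each nontrivial split, the side that avoids $\rho$. Rooting $T$ at $\rho$ shows that this family is laminar too.

Let $\mathcal A$ and $\mathcal B$ be lists of subsets of $S$, and let $w$ be a cost on pairs of subsets. Pad the shorter list with copies of $\emptyset$ until both have the same length $N$, and put

$$M_w(\mathcal A,\mathcal B)=\min_{\mu}\sum_{i=1}^N w(A_i,B_{\mu(i)}),$$

where $\mu$ ranges over all permutations. Our two main costs are

$$w_c(A,B)=|A\triangle B|,\qquad w_s(A,B)=\min\{|A\triangle B|,\ n-|A\triangle B|\}.$$

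**Definition 1.** *The matching cluster distance between rooted trees and the matching split distance between unrooted trees are*

$$MC(T_1,T_2)=M_{w_c}(B(T_1),B(T_2)),\qquad MS(T_1,T_2)=M_{w_s}(B_\rho(T_1),B_\rho(T_2)).$$

Complementing an argument does not change $w_s$, so either side may represent a split, and $MS$ does not depend on $\rho$. Both costs satisfy the triangle inequality, which has a standard consequence.

**Lemma 1.** *For $w\in\{w_c,w_s\}$, adding the same set to both lists does not change $M_w$. Moreover, $M_w$ satisfies the triangle inequality.*

*Proof.* Suppose the two new copies of a set $C$ are matched to $A$ and $B$. Matching them to each other, and $A$ to $B$, costs no more, since $w(A,B)\le w(A,C)+w(C,B)$. This proves the first claim. It allows us to pad any three lists to a common length, after which the second claim follows by composing matchings. □

A *sketch* is a summary computed from one tree, using random choices shared by all trees. We count arithmetic operations at unit cost. In Section 3.3 we also count a draw from the Cauchy distribution as one operation.

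## 3 Theoretical Basis for the Sketching Algorithm

As in [Pattengale et al. (2007)], we represent a tree by a sum of vectors, one per edge. For RF, distinct edges receive vectors with disjoint supports. Here, similar edges must usually receive similar vectors, yet any cancellation between two sums must correspond to an actual matching.

### 3.1 Vector Representation

Fix a linear order $\pi$ on $S$. For nonempty $A\subseteq S$, let $\min_\pi A$ be its first element, and let $\phi_\pi(A)\in\{0,1\}^{S\times S}$ be the indicator vector of $\{\min_\pi A\}\times A$. Put $\phi_\pi(\emptyset)=0$.

**Definition 2.** *The vector of a laminar family $\mathcal A$ is $v_\pi(\mathcal A)=\sum_{A\in\mathcal A}\phi_\pi(A)$. Thus*

$$v_\pi(\mathcal A)[x,y]=|\{A\in\mathcal A:\ \min\nolimits_\pi A=x,\ y\in A\}|.$$

Naming a set by its first element in a random order is min-wise hashing [Broder et al. (2000)]. Decomposing a tree into paths according to first taxa also underlies the encoding of [Chauve et al. (2024)], which defines a different distance.

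**Lemma 2.** *For every order $\pi$ and all laminar families $\mathcal A,\mathcal B$,*

$$M_{w_c}(\mathcal A,\mathcal B)\le\|v_\pi(\mathcal A)-v_\pi(\mathcal B)\|_1 .$$

*Proof.* The members of $\mathcal A$ with first element $x$ all contain $x$, so they form a chain. List them in decreasing order as $A_{x,1},A_{x,2},\dots$. List the corresponding members of $\mathcal B$ as $B_{x,1},B_{x,2},\dots$, and pad the shorter chain at its end with $\emptyset$. Match $A_{x,i}$ with $B_{x,i}$ for all $x$ and $i$. We call this the *canonical matching*.

Because the chains are decreasing,

$$y\in A_{x,i}\iff i\le v_\pi(\mathcal A)[x,y],\qquad y\in B_{x,i}\iff i\le v_\pi(\mathcal B)[x,y]. \tag{1}$$

Hence $y$ lies in $A_{x,i}\triangle B_{x,i}$ for exactly $|v_\pi(\mathcal A)[x,y]-v_\pi(\mathcal B)[x,y]|$ values of $i$. Summing over $x$ and $y$, we find that the cost of the canonical matching is the stated norm. The matching may use extra copies of $\emptyset$ on both sides, which Lemma 1 permits. □

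**Lemma 3.** *If $\pi$ is uniformly random, then $\mathbb E\|\phi_\pi(A)-\phi_\pi(B)\|_1\le 3|A\triangle B|$ for all $A,B\subseteq S$.*

*Proof.* Let $d=|A\triangle B|$. If either set is empty, the norm is $d$. Otherwise the first elements differ exactly when the first element of $A\cup B$ lies in $A\triangle B$, which has probability $d/|A\cup B|$. In that case the norm is $|A|+|B|\le2|A\cup B|$. When the first elements agree, the norm is $d$. The expectation is therefore at most $2d+d$. □

### 3.2 Distortion of the Representation

For a rooted tree, let $v(T)=v_\pi(B(T))$ with $\pi$ uniformly random. For an unrooted tree, let $v(T)=v_\pi(B_\rho(T))$, where $\rho$ is a uniformly random taxon independent of $\pi$. The same $\pi$ and $\rho$ serve for all trees. From now on, $(D,\kappa)$ stands for $(MC,3)$ in the rooted case and for $(MS,4)$ in the unrooted case.

**Theorem 1.** *For any two trees, the random variable $Z=\|v(T_1)-v(T_2)\|_1$ satisfies*

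$$Z\ge D(T_1,T_2)\ \text{ always},\qquad \mathbb E Z\le\kappa\, D(T_1,T_2).$$

*Consequently $MC$ embeds into $\ell_1$ with distortion at most 3, and $MS$ with distortion at most 4.*

*Proof.* The first inequality follows from Lemma 2 and $w_s\le w_c$.

For the second, fix an optimal matching. By the triangle inequality, $Z$ is at most the sum, over matched pairs, of the distance between their two vectors. In the rooted case Lemma 3 finishes the proof.

In the unrooted case, take a matched pair of splits, regarding padding as the split $\emptyset|S$. Choose sides $A,B$ so that $d=|A\triangle B|$ is the cost of the pair. Put $a=|A\setminus B|$ and $b=|B\setminus A|$. There are three possibilities for the sides that avoid $\rho$.

- If $\rho\notin A\triangle B$, they are $A,B$ or the two complements. They differ in $d$ taxa, so the expected distance between their vectors is at most $3d$.
- If $\rho\in A\setminus B$, they are $S\setminus A$ and $B$. The distance is at most the sum of their sizes, $n-a+b$.
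- If $\rho\in B\setminus A$, the distance is likewise at most $n+a-b$.

The expected contribution of the pair is thus at most

$$3d+\frac{a(n-a+b)+b(n+a-b)}{n}=4d-\frac{(a-b)^2}{n}\le4d .$$

Finally, concatenate the vectors $v(T)$ over all outcomes of the random choices, each multiplied by its probability. This gives a fixed map into $\ell_1$ under which the distance is $\mathbb EZ$. □

The vector $v(T)$ has $n^2$ coordinates, but few of them are used.

**Lemma 4.** *The expected number of nonzero entries of $v(T)$ is $O(n\log n)$, and they can be listed in expected time $O(n\log n)$.*

*Proof.* In the unrooted case, first delete $\rho$ and root the tree at its neighbor. One traversal labels each vertex with the first taxon below it. The vertices labeled $x$ form a path $P_x$ ascending from leaf $x$. At each vertex, store the top of its path and the number of members of the family from that vertex to the top, inclusive.

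Now ascend from a leaf $y$, jumping from path to path. The number stored where the ascent enters $P_x$ is $v(T)[x,y]$. The entries for paths that are not met are zero.

Let $1=s_0<s_1<\cdots$ be the sizes of the clusters containing $y$. The label changes at step $i$ with probability $(s_i-s_{i-1})/s_i$. The expected number of paths met is therefore at most $1+\frac12+\dots+\frac1n$. Summing over $y$ proves the lemma. □

### 3.3 The Algorithm

We reduce dimension with the estimator of [Indyk (2006)]. Let $\xi_1,\dots,\xi_\ell$ be independent vectors of independent standard Cauchy variables. For a suitable $\ell=O(\eta^{-2}\log(1/\beta))$ and any fixed vector $u$, the median of the values $|\langle\xi_i,u\rangle|$ lies within $(1\pm\eta)\|u\|_1$ with probability at least $1-\beta$.

Given $m\ge2$ trees and $0<\varepsilon<1$, set $\eta=\varepsilon/16$ and $\beta=\eta/16$. Let $R=\lceil C\eta^{-1}\log m\rceil$ for a sufficiently large constant $C$.

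1. In each of $R$ independent rounds, draw $\pi$, $\rho$ and $\xi_1,\dots,\xi_\ell$. For every tree $T$, record the $\ell$ numbers $\langle\xi_i,v(T)\rangle$.
2. To compare two trees, subtract their records and apply the median estimator within each round.
3. Return the $\lceil\eta R/4\rceil$-th smallest of the $R$ estimates, divided by $1-\eta$.

**Theorem 2.** *Each sketch consists of $k=O(\varepsilon^{-3}\log(2/\varepsilon)\log m)$ numbers and is built in expected time $O(kn\log n)$. A comparison takes $O(k)$ time. With probability at least $1-m^{-2}$, the value returned for every pair of trees lies between $D$ and $(\kappa+\varepsilon)D$.*

*Proof.* We have $k=R\ell$. Entries of the Cauchy vectors are drawn when first needed and kept in a hash table. Lemma 4 then gives the construction time, and linear-time selection gives the comparison time.

Fix a pair of trees. If $D=0$, every estimate is zero, so assume $D>0$. Call a round *low* if its estimate is below $(1-\eta)D$, and *good* if its estimate is at most $(1+\eta)^2\kappa D$.

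Since $Z\ge D$, a round is low with probability at most $\eta/16$. By Markov's inequality, $Z\le(1+\eta)\kappa D$ with probability at least $\eta/(1+\eta)\ge\eta/2$. A round is therefore good with probability at least $7\eta/16$.

By Chernoff bounds, with probability at least $1-m^{-4}$, fewer than $\eta R/4$ rounds are low and more than $\eta R/4$ are good. The output is then at least $D$ and at most

$$\frac{(1+\eta)^2}{1-\eta}\,\kappa D\le(1+4\eta)\kappa D\le(\kappa+\varepsilon)D .$$

A union bound over the pairs completes the proof. □

For fixed $\varepsilon$, all pairwise distances are approximated in expected time $O(m\log m\,(n\log n+m))$. The bound of [Pattengale et al. (2007)] for RF is $O(m\log m\,(n+m))$.

## 4 A Framework for Exact and Nearly Exact Computation

Every cost mentioned in the introduction is a function of the *table*

$$t(A,B)=(t_{11},t_{10},t_{01},t_{00})=\big(|A\cap B|,\ |A\setminus B|,\ |B\setminus A|,\ n-|A\cup B|\big).$$

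We represent all of these tables in one sparse network and then send a flow through it. Compressing a bipartite graph before matching is an idea of [Feder and Motwani (1995)]. Recursing on one tree while shrinking the other is familiar from quartet algorithms [Brodal et al. (2004)], and heavy paths were used for the cost $w_s$ by [Truszkowski et al. (2019)].

We use the following theorem of [van den Brand et al. (2023)], which derandomizes that of [L. Chen et al. (2022)]. Suppose a network has $E$ arcs, and its demands, capacities and costs are integers of absolute value at most $U\ge 2$. Then an integral minimum-cost flow can be found deterministically in time $E^{1+o(1)}\log^2U$.

### 4.1 A Sparse Network for All Tables

**Theorem 3.** *Let two laminar families on $n$ taxa be given as trees, and pad them with $\emptyset$ to a common length $N$, where $1\le N=O(n)$. In $O(n\log^4n)$ time one can build an acyclic network with $O(n\log^3n)$ arcs and the following properties.*

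1. *It has a sink for each member $A_i$ of the first list and a source for each member $B_j$ of the second.*
2. *Each source is joined to each sink by exactly one path, which has at most $\lceil\log N\rceil+1$ arcs.*
3. *Each arc is labeled with four nonnegative integers, and the labels on the path from $B_j$ to $A_i$ sum to $t(A_i,B_j)$.*

*The same holds if taxa have positive integer multiplicities and tables count them accordingly.*

*Proof.* **Ordering the sets.** Each family consists of clusters of a rooted tree. At every internal vertex, call one child with the most leaves *heavy*. List the vertices in preorder, visiting heavy children first.

Every maximal path of heavy edges is contiguous in this list. A root-to-leaf path meets at most $1+\log n$ such paths, because the number of leaves at least halves across any other edge. The positions of the clusters containing a given taxon therefore form at most $1+\log n$ intervals. This remains true after we delete the clusters outside the family and append the padding.

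Number both lists in this way. Say that a taxon has an *$\mathcal A$-switch* at $i$ if it lies in $A_i\triangle A_{i+1}$, and define $\mathcal B$-switches similarly. Each taxon has at most $\sigma=2+2\log n$ switches of each kind. They can all be listed in $O(n\log n)$ time by jumping along the heavy paths.

**Vertices.** Halve the interval $[1,N]$ recursively, down to singletons. For each interval $I$ of this recursion, let

$$Y_I=\bigcup_{i\in I}A_i\ \setminus\ \bigcap_{i\in I}A_i .$$

These are the taxa whose membership in $A_i$ is not determined by knowing that $i\in I$. An *$I$-run* is a maximal interval $J\subseteq[1,N]$ on which $B_j\cap Y_I$ is constant. Create a vertex $(I,J)$ for every $I$ and every $I$-run $J$, and a source for every $j$. If $I=\{i\}$, then $Y_I$ is empty and there is just one run. The corresponding vertex is the sink for $A_i$.

**Arcs.** Let $I'$ be a half of $I$. Since $Y_{I'}\subseteq Y_I$, each $I$-run $J$ lies in a unique $I'$-run $J'$. Add an arc from $(I,J)$ to $(I',J')$, and say that it *settles* the taxa of $Y_I\setminus Y_{I'}$.

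For such a taxon, membership in $A_i$ is the same for all $i\in I'$, and membership in $B_j$ is the same for all $j\in J$. It thus belongs to a definite cell of the table. Label the arc with the number of settled taxa in each cell.

Likewise, join source $j$ to $([1,N],J)$, where $J$ is the run containing $j$. This arc settles $S\setminus Y_{[1,N]}$ and is labeled in the same manner.

**Paths.** A path from source $j$ to sink $i$ must follow the intervals containing $i$, and at each of them it visits the run containing $j$. So the path exists, is unique, and has the stated length. The sets $Y_I$ along it decrease to $\emptyset$. Every taxon is therefore settled exactly once, and it is counted in its cell of $t(A_i,B_j)$.

**Size and time.** A taxon belongs to $Y_I$ exactly when it has an $\mathcal A$-switch between two positions of $I$. The intervals at one depth are disjoint, so their sets $Y_I$ have total size at most $\sigma n$. Consecutive $I$-runs are separated by a $\mathcal B$-switch of a taxon in $Y_I$, so there are at most $1+\sigma|Y_I|$ of them. The network has $O(N+\sigma^2n\log n)=O(n\log^3n)$ vertices, each with at most two outgoing arcs.

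To construct it, insert each $\mathcal A$-switch into the $O(\log n)$ intervals that contain both of its positions. This yields the sets $Y_I$. For each $I$, sort the $\mathcal B$-switches of the taxa in $Y_I$ and sweep through them. The sweep produces the runs and their outgoing arcs. It also maintains the labels, since a switch moves at most one taxon between two cells of a label. Memberships are found by searching the switch lists. One further sweep, over all $\mathcal B$-switches, labels the source arcs. The total time is $O(n\log^4n)$. Multiplicities affect only the amounts added to the cells. □

### 4.2 Exact Distances

**Theorem 4.** *For two trees of any degree on the same $n$ taxa, $MC$ (rooted) or $MS$ (unrooted) can be computed exactly, together with an optimal matching, in deterministic time $n^{1+o(1)}$.*

*Proof.* If both families are empty, the distance is zero. Otherwise build the network of Theorem 3. Give each source one unit of supply, each sink one unit of demand, and each arc capacity $N$.

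For $MC$, an arc with label $t$ costs $t_{10}+t_{01}$. The path from $B_j$ to $A_i$ then costs $|A_i\triangle B_j|$.

For $MS$, add a second copy of the network, sharing only the sources and sinks, in which an arc costs $t_{11}+t_{00}$. No path can change copies, since sources have no incoming arcs and sinks have no outgoing arcs. There are now two paths from $B_j$ to $A_i$, and the cheaper one costs $w_s(A_i,B_j)$.

In either case, every matching gives a feasible flow of the same cost. Conversely, an integral feasible flow decomposes into $N$ unit paths, one leaving each source and one entering each sink. Their endpoints define a matching of no greater cost. The two optima are therefore equal.

The flow theorem finds the optimum in time $n^{1+o(1)}$. Since paths have $O(\log n)$ arcs and outdegrees are bounded, the decomposition takes $O(n\log n)$ further steps. □

### 4.3 Other Generalized RF Distances

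Call a function $F:\mathbb R_{\ge0}^4\to\mathbb R_{\ge0}$ *stable* if there is a constant $\gamma\ge1$ such that

$$\lambda^{-\gamma}F(t)\le F(t')\le\lambda^{\gamma}F(t)$$

whenever $\lambda\ge1$ and $t\le t'\le\lambda t$ in every coordinate.

**Theorem 5.** *Fix a stable function $F$ that can be evaluated at unit cost, and let $w(A,B)=F(t(A,B))$. Given two laminar families on $n$ taxa as trees, and $1/n\le\varepsilon\le1$, a matching of cost at most $(1+\varepsilon)M_w$ can be found in deterministic time $(n/\varepsilon^4)^{1+o(1)}$.*

*Proof.* Let $H=O(\log n)$ bound the path lengths in Theorem 3. Choose $\eta=\Theta(\varepsilon/\log n)$ so that $(1+\eta)^{H\gamma}\le1+\varepsilon/8$. Let $r$ round a nonnegative integer up to one with at most $\lceil\log(1/\eta)\rceil+1$ significant binary digits. This rounding fixes zero and increases other integers by a factor of at most $1+\eta$. It has $O(\eta^{-1}\log n)$ possible values up to $2n$.

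We let each unit of flow remember a rounded running total. Replace each vertex $u$ by copies $(u,z)$, where $z$ is a vector of four rounded values. Source $j$ becomes $(j,0)$. An arc $u\to u'$ with label $t$ gives arcs $(u,z)\to(u',r(z+t))$ of cost zero, where $r$ acts on each coordinate. Join every copy $(i,z)$ of sink $i$ to a new sink by an arc of cost $F(z)$. Construct only the copies reachable from the sources.

There is still exactly one path from each source to each new sink. By induction along the path from $j$ to $i$, its final vector satisfies

$$t(A_i,B_j)\le z\le(1+\eta)^H\,t(A_i,B_j).$$

Thus no coordinate exceeds $2n$, and the cost of the path is within a factor $1+\varepsilon/8$ of $w(A_i,B_j)$. The network has $n\varepsilon^{-4}\log^{O(1)}n$ arcs.

Applying stability to $z$ and the 0/1 vector with the same support shows that every nonzero cost lies between $n^{-O(1)}$ and $n^{O(1)}$. After a common scaling, the costs can therefore be rounded to polynomially bounded integers within another factor $1+\varepsilon/8$. As in Theorem 4, a minimum-cost flow gives a matching that is optimal for the modified costs. Its true cost is at most $(1+\varepsilon/8)^4M_w\le(1+\varepsilon)M_w$. □

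The true cost of the matching can be read from the original network. We give two applications.

**Clustering information.** Up to normalization, the clustering information distance of [Smith (2020)] is $M_w$ with $w$ the variation of information between two splits. Put $g(x,y)=(x+y)\log(x+y)-x\log x-y\log y$, with $0\log0=0$. Then $n$ times this cost is

$$g(t_{11},t_{10})+g(t_{01},t_{00})+g(t_{11},t_{01})+g(t_{10},t_{00}).$$

This function is nondecreasing in each coordinate and homogeneous of degree one, so it is stable.

**Jaccard costs.** The function $J(t)=(t_{10}+t_{01})/(t_{11}+t_{10}+t_{01})$, with $0/0=0$, is stable. Stability is preserved by permuting coordinates and by taking minima and maxima. It is also preserved by applying a nondecreasing concave function that vanishes at zero. This covers one minus the split score of [Nye et al. (2006)], as well as the costs $1-(1-J)^k$ of [Böcker et al. (2013)]. The latter authors also require the matching to respect ancestry, which makes their problem NP-hard. Theorem 5 concerns matchings without that constraint.

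### 4.4 Combining the Embedding with the Network

Collections of trees often contain many close pairs. For these, the embedding locates the disagreement, and the network need only be built on that part.

**Theorem 6.** *A collection of trees on the same $n$ taxa can be preprocessed in expected time $O(n\log^2n)$ per tree so that the exact distance $D$ of any given pair is found in expected time $(1+\min\{D,n\})\,n^{o(1)}$. This holds for both $MC$ and $MS$, and the answer is always correct.*

*Proof.* **Preprocessing.** Draw $\pi$ and $\rho$ once. For each tree, store the chains of Lemma 2 in arrays. Record the size of each set and the interval it occupies in a left-to-right order of the leaves. Store the nonzero entries of $v(T)$ in a binary trie of depth $O(\log n)$, keyed by $(x,y)$. Working upward with one dictionary for all trees, give two subtries the same identifier exactly when they are equal. Lemma 4 bounds the expected time.

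**Finding the disagreement.** Given two trees, descend their tries together, skipping equal subtries. This lists the coordinates at which the vectors differ, in $O(\log n)$ time each. Let $Z$ be as in Theorem 1. If the differences found ever sum to more than $n$, stop and apply Theorem 4. If $Z=0$, return zero.

Otherwise, use (1) to list the pairs of the canonical matching whose two sets differ. Call them $(A_1,B_1),\dots,(A_p,B_p)$, where $p\le Z$. By Lemma 1, discarding all other pairs does not change the distance. Let $Y$ be the set of taxa $y$ that occur in a differing coordinate $(x,y)$. Then $|Y|\le Z$, and (1) gives $A_i\triangle B_i\subseteq Y$ for all $i$.

**Compressing the taxa.** Group the taxa outside $Y$ according to the smallest $A_i$ containing them, with one more group for those in no $A_i$. Taxa in one group belong to the same sets $A_i$, and hence to the same sets $B_i$. Replace each nonempty group by a single taxon with the corresponding multiplicity. This leaves at most $2Z+1$ taxa and changes no table.

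The compressed instance can be built in time $O(Z\log n)$. Sorting the stored intervals gives the inclusion forests of both lists, and the smallest set containing each taxon of $Y$ in each forest. The size of the group of $A_i$ is $|A_i|$, less the sizes of its children and the number of taxa of $Y$ attached directly to it. The size of the last group follows by subtraction from $n$. In the second forest, a nonempty group of $A_i$ attaches to the smallest $B_j$ for which $A_j\supseteq A_i$. One downward pass through the first forest finds all of these attachments.

Now run the algorithm of Theorem 4 with multiplicities. It takes time $Z\,n^{o(1)}$. In every case the query takes $(1+\min\{Z,n\})\,n^{o(1)}$ time, and $\mathbb EZ\le4D$ by Theorem 1. □

Table 1 collects our algorithms.

**Table 1: Bounds for $m$ trees on $n$ taxa, with $\varepsilon$ fixed. An asterisk marks an expected time.**

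| Theorem | Distance | Factor | Preprocessing per tree | Time per pair |
|---|---|---|---|---|
| 2 | $MC$ | $3+\varepsilon$, with high probability | $O(n\log n\log m)$* | $O(\log m)$ |
| 2 | $MS$ | $4+\varepsilon$, with high probability | $O(n\log n\log m)$* | $O(\log m)$ |
| 4 | $MC$, $MS$ | exact | none | $n^{1+o(1)}$ |
| 5 | stable costs | $1+\varepsilon$ | none | $n^{1+o(1)}$ |
| 6 | $MC$, $MS$ | exact | $O(n\log^2n)$* | $(1+\min\{D,n\})\,n^{o(1)}$* |

## 5 Limits of Sketching

RF has small sketches for every factor $1+\varepsilon$. We now show that the matching distances do not, regardless of running time.

We reduce from the *Boolean hidden matching* problem. Alice holds $x\in\{0,1\}^q$, where $q$ is a multiple of 4. Bob holds a perfect matching on $\{1,\dots,q\}$ and a bit $b_{ij}$ for each of its edges. They are promised that $x_i\oplus x_j=b_{ij}$ holds either on every edge or on none. Suppose Alice sends one message, after which Bob must decide which case holds with probability at least $3/4$. Then the message needs $\Omega(\sqrt q)$ bits, even with shared randomness. This form of the bound is from [Verbin and Yu (2011)], building on [Gavinsky et al. (2007)].

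**Theorem 7.** *Fix $1\le\alpha<3/2$. Suppose that, for any two binary trees on $n$ taxa, their sketches yield a value between $D$ and $\alpha D$ with probability at least $3/4$. Then the sketches need $\Omega(\sqrt{n/\log n})$ bits in the worst case. This holds for both $MC$ and $MS$.*

*Proof.* **Encoding the inputs as pairs.** Take $3q$ symbols $c_i,u_i^0,u_i^1$. Alice forms the $q$ disjoint pairs $P_i=\{c_i,u_i^{x_i}\}$. For each edge $ij$ with $i<j$, Bob forms the two pairs $\{u_i^z,u_j^{z\oplus b_{ij}}\}$, where $z\in\{0,1\}$. He too obtains $q$ disjoint pairs.

Each $P_i$ meets exactly one of Bob's pairs. It is at cost 2 from that pair and at cost 4 from all others. For an edge $ij$, the pairs $P_i$ and $P_j$ meet the same pair of Bob's exactly when $x_i\oplus x_j=b_{ij}$. If this holds on no edge, the optimal matching cost is $D_0=2q$. If it holds on every edge, just half of Alice's pairs can have a partner at cost 2, and $D_0=3q$.

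**Making binary trees.** Resolving these pairs into a binary tree creates many further clusters. We amplify the pairs until those clusters are negligible.

Choose an integer $K\ge4$ with $\alpha(2+18/K)<3-18/K$. Put $h=\lceil K\log q\rceil$ and $L=Kh$. Given a large $n$, take $q$ to be the largest multiple of 4 with $3qL+qh\le n$. Then $q=\Theta(n/\log n)$ and $n\le4qL$.

Replace each symbol by a fixed block of $L$ taxa, and reserve $qh$ other taxa as spares. Each player builds a rooted binary tree as follows.

1. For each of the player's pairs, build a balanced binary tree on its $2L$ taxa.
2. Attach $h$ unused spares successively above each such tree. Call the $h$ clusters so created *main* clusters.
3. Join these $q$ subtrees and all remaining taxa by a balanced binary tree.

A taxon lies in at most $\lceil\log 2L\rceil+\lceil\log n\rceil$ nontrivial clusters that are not main. For large $n$ this is at most $2\log q$.

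**Estimating the distance.** Define a player's *ideal list* to contain, for each pair, $h$ copies of its set of $2L$ taxa. The two ideal lists are at distance exactly $hLD_0$. Indeed, a matching between them is an $h$-regular bipartite multigraph on the pairs, and such a graph decomposes into $h$ perfect matchings.

Match each main cluster to a copy of its ideal set, and every other cluster to $\emptyset$. This shows that a player's tree is within distance

$$qh^2+2n\log q\le\frac{qhL}{K}+\frac{8qhL}{K}$$

of the ideal list. By Lemma 1,

$$|D-hLD_0|\le18\,qhL/K. \tag{2}$$

For $MS$, suppress the roots. The nontrivial splits are represented by a sublist of the clusters. This sublist can be chosen to include all main clusters, since these have fewer than $n/2$ taxa. We have $w_s\le w_c$ always, and $w_s=w_c$ between ideal sets because $4L\le n/2$. Hence (2) holds for $MS$ as well.

By (2), $D$ is at most $(2+18/K)qhL$ in one case and at least $(3-18/K)qhL$ in the other. By the choice of $K$, a factor $\alpha$ separates the two. Alice can therefore solve the problem by sending the sketch of her tree, which must have $\Omega(\sqrt q)$ bits. □

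## 6 Conclusion

Giving credit to nearly identical edges costs much less than the size of the cost matrix suggests. The matching split and matching cluster distances can be computed in almost-linear time, and after preprocessing in sublinear time for sufficiently close trees. They also have constant-distortion vector representations, so the method of [Pattengale et al. (2007)] for large collections applies to them. Theorem 7 shows that sketches must lose a constant factor here, although they need not do so for RF.

Our results are asymptotic, and we report no experiments. The sketches use only tree traversals and random projections. The almost-linear bounds rely on flow algorithms that are not yet practical, although any flow solver can be run on the network of Theorem 3.

Two questions remain open. The best factor attainable with sketches of polylogarithmic size is at least $3/2$, and we do not know how far the factors 3 and 4 can be lowered. Also, Theorem 7 does not apply to algorithms that probe both preprocessed trees adaptively. Such an algorithm might achieve a factor $1+\varepsilon$ in polylogarithmic time for every pair.
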